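# Data-Driven Moving Horizon Estimation Without State Measurements for Generic Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the physical states of an unknown nonlinear system can be estimated although they have never been measured. We consider continuous-time, control-affine systems that are accessible and locally observable. Their equations are polynomial in the state and in unknown, generic analytic functions of some of the states. Neither these functions nor their arguments are known. We prove that a single noise-free input/output record with a sufficiently irregular input suffices: every simplest model that reproduces the record contains a given physical state, up to a monotone change of scale, if and only if the argument sets single out that state. For noisy samples, we obtain a moving horizon estimation (MHE) scheme that is practically robustly exponentially stable up to the order and the scales of the states. This last result assumes that all states are singled out and that the plant belongs to a known compact class of accessible, uniformly detectable models with a common invariant box.

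## I. INTRODUCTION

A state estimator is usually expected to return quantities with a physical meaning, such as a level or a concentration. A first-principles model supplies this meaning through its coordinates. Input/output data do not, because every change of coordinates preserves them. Minimal nonlinear realizations are unique only up to a diffeomorphism [1].

Data-driven estimators therefore rely on state measurements from an offline phase. Wolff, Lopez, and Müller [2] combine such measurements with Willems' fundamental lemma [3] and prove practical robust exponential stability (pRES) of an MHE scheme for linear systems. They explain why the state data cannot be omitted in their setting, and they name the removal of these data and the treatment of nonlinear systems as open problems. Offline state data are also used by data-driven unknown-input observers [4] and by recent linear [5] and kernel-based [6] MHE schemes.

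Existing results that fix the coordinates without state data need detailed prior structure. Albertini and Sontag [7] show that the input/output map of a generic recurrent network with known activation determines its weights up to permutations and signs. Differential algebra provides identifiability tests for a given model with unknown parameters [8] or unknown functions [9]. The network results [10], [11] assume a known graph in which every node is excited. Closest in spirit is the principle of mechanism sparsity of Lachapelle et al. [12]. That work and the related results [13], [14] exploit random transitions and an injective observation map, so the whole state is already encoded in the current output.

Here, the dynamics are deterministic, the graph is unknown, and the output may be scalar. We use only that the equations are composed of *laws*, such as valve characteristics or reaction rates, that depend on some of the variables and are generic. For accessible, locally observable analytic plants, we make three contributions.

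First, we show that a generic law cannot be hidden. In any model that reproduces one persistently exciting record, the argument of that law is locally a function of the argument of a single law of the model. The model may have any number of states and arbitrary, nested laws (Theorem 1). Second, we characterize exactly which states are recovered by the simplest models (Theorem 2). Third, for compact classes of accessible, uniformly detectable models, we derive an MHE scheme that needs no state data and is pRES up to a fixed calibration (Theorem 3). The two open problems of [2] are thus linked: nonlinearity can supply the information that state measurements supply in the linear case.

Several classical ideas enter the proofs. The fact that analytic functions need not be superpositions of analytic functions of fewer variables goes back to Hilbert [15] and Ostrowski [16]. Field derivations are a standard tool in transcendence theory, see [17]. The successive elimination of unknown functions follows the proof of the Darmois–Skitovich theorem [18], and the final MHE contraction follows [2], [19]. To our knowledge, their use for identifying hidden states is new.

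Section II fixes the setting. Section III contains the identifiability results and Section IV the estimator. Two examples and a conclusion follow in Sections V and VI. The theorems are proved in the Appendix.

## II. PRELIMINARIES & SETUP

We write $|\cdot|$ for the Euclidean norm, $D$ for the Jacobian, and $x_S$ for the subvector of $x$ with indices in $S$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at zero. All inputs are bounded and measurable.

The plant is

$$\dot x=f(x)+G(x)u,\qquad y=h(x),\tag{1}$$

where $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $f,G,h$ are real analytic on a connected open set $\mathcal D\subseteq\mathbb R^n$. Let $V_0=f$, let $V_1,\dots,V_m$ be the columns of $G$, and write $V\omega=D\omega\,V$ for a Lie derivative. The functions $V_{l_1}\cdots V_{l_r}h_a$ with $r\ge0$ are called *observables*.

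We use the rank conditions of [20]. The system is *accessible* at $x$ if the $V_l$ and their iterated Lie brackets span $\mathbb R^n$ at $x$. It is *locally observable* at $x$ if the differentials of the observables have rank $n$ at $x$.

**Lemma 1** ([21], [22]). *Let $W_0,\dots,W_m$ be analytic vector fields. The orbit of a point, i.e., the set reached from it by concatenating their flows forward and backward in time, is a connected immersed analytic submanifold. Its tangent space at each point is spanned by the $W_l$ and their iterated brackets. Solutions of $\dot z=W_0+\sum_l u_lW_l$ remain in their orbit.*

**Definition 1.** System (1) is *built from the laws* $\varphi_1,\dots,\varphi_q$ if $f,G,h$ are polynomial in $(x,w_1,\dots,w_q)$, where

$$w_j(x)=\varphi_j(\rho_j(x)).$$

Here $\varphi_j$ is a scalar analytic function on an open subset of $\mathbb R^{k_j}$, $k_j\ge1$, and its *argument* $\rho_j$ is polynomial in $(x,w_1,\dots,w_{j-1})$. The system is a *network* if $\rho_j=x_{S_j}$ for all $j$. The $S_j$ are then called *argument sets*.

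Networks include polynomial systems, compartment models with unknown flow characteristics, and all systems (1) in which each equation involves only a few states.

The *sensitivity* $(f',G',h')$ to a law $\varphi_i$ is the derivative of $(f,G,h)$ at $\epsilon=0$ when $\varphi_i$ is replaced by $\varphi_i+\epsilon$. For $x^*\in\mathcal D$, let $\mathbb F_i(x^*)$ be the subfield of $\mathbb R$ generated by the coordinates of $x^*$, the coefficients of the polynomials in Definition 1, the value $w_i(x^*)$, and all Taylor coefficients of the other laws $\varphi_j$ at $\rho_j(x^*)$.

**Definition 2.** The law $\varphi_i$ is *generic* if

(a) $\rho_i$ is not constant and the sensitivity to $\varphi_i$ is not identically zero, and

(b) for a dense set of $x^*\in\mathcal D$, the Taylor coefficients of positive order of $\varphi_i$ at $\rho_i(x^*)$ are algebraically independent over $\mathbb F_i(x^*)$.

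Arbitrarily small random perturbations produce generic laws.

**Lemma 2.** *Fix a network in whose polynomials every $w_j$ occurs. Add to its laws independent Gaussian processes with squared exponential kernels of any positive variance. Then, with probability one, all laws are generic.*

*Proof.* The sample paths are analytic, and finitely many of their Taylor coefficients at a fixed point have a nondegenerate Gaussian distribution. Fix a rational $x^*$ and condition on $w_i(x^*)$ and on the other laws. Then $\mathbb F_i(x^*)$ is a fixed countable field. Each of the countably many nonzero polynomials over it vanishes at the remaining coefficients with probability zero. This gives (b).

For (a), some entry of the sensitivity is a nonzero polynomial in $(x,w)$. Choose $x^*$ at which it is a nonzero polynomial in $w$, and use that $w(x^*)$ has a density. ∎

**Definition 3.** An input $u$ on $[0,T]$ is *persistently exciting* if, for Lipschitz functions $a$ and $b$, the identity $a(t)+b(t)^\top u(t)=0$ almost everywhere implies $a=0$ and $b=0$.

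An example is $u_l(t)=\sum_{k\ge1}2^{-k}\mathbf 1_{t\ge t_{lk}}$, where the $t_{lk}\in(0,T)$ are distinct and, for each $l$, dense. The jump at $t_{lk}$ forces $b_l(t_{lk})=0$, so $b=0$ and then $a=0$. The property is preserved by nonzero scaling and by adding constants. Both the duration and the amplitude can therefore be arbitrarily small.

In the offline phase, an input $u^d$ is applied on $[0,T]$ from an unknown state $x_0^d$, producing the output $y^d$. A *model* is a system of the form (1) together with an initial state $\xi_0$. Its state is denoted by $\xi\in\mathbb R^{\bar n}$, and its other quantities carry a bar. The model *reproduces the record* if its output under $u^d$ equals $y^d$ on $[0,T]$.

We denote by $\mathcal M$ the orbit of $(x_0^d,\xi_0)$ under the vector fields $W_l=(V_l,\bar V_l)$. It contains all pairs of states reached by plant and model under a common input.

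## III. STATE RECOVERY FROM INPUT & OUTPUT MEASUREMENTS

**Assumption 1.** The plant is accessible at $x_0^d$ and locally observable at some point. The input $u^d$ is persistently exciting.

Observability takes the place of the detectability used in [2], since the output carries no information about the laws of an unobserved part.

**Theorem 1** (Generic laws cannot be hidden). *Let Assumption 1 hold, and let the plant be built from laws of which $\varphi_i$ is generic. Consider any model, of any dimension and built from any laws, that reproduces the record. Then the model has a law $\bar\varphi_j$ such that*

$$\operatorname{span}d\rho_i\subseteq\operatorname{span}d\bar\rho_j\tag{2}$$

*on an open dense subset of $\mathcal M$. Here the spans are those of the differentials of the components, taken on $\mathcal M$. Near each point of this subset, $\rho_i(x)$ is an analytic function of $\bar\rho_j(\xi)$.*

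The model need not be generic, observable, or accessible. One consequence is that a generic law of $k$ states cannot be replaced by laws of fewer than $k$ variables, no matter how they are nested or how many auxiliary states are added.

The proof is given in Appendix A. Its difficulty is that the model and its relation to the plant may depend on $\varphi_i$ in an arbitrary way. We proceed in three steps.

- We apply a derivation of the field $\mathbb R$ to the Taylor coefficients of the identities linking plant and model. By genericity, this perturbs $\varphi_i$ in any prescribed direction. It also produces a matching formal perturbation of the model.
- We eliminate the perturbation of the orbit. This leaves a nontrivial linear differential relation between the perturbations of the laws.
- If (2) fails for every $j$, we eliminate the laws of the model one by one. What remains is a nontrivial differential equation satisfied by every perturbation of $\varphi_i$, which is impossible.

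We now turn from arguments to individual states. An argument set of a network is *maximal* if no other argument set strictly contains it.

**Definition 4.** The *complexity* of a network is the sequence $(\nu_k)_{k\ge1}$, where $\nu_k$ is the number of distinct maximal argument sets of size $k$. Of two complexities, the smaller one has the smaller entry at the largest $k$ where they differ.

A state $x_i$ is *separated* if the intersection of all maximal argument sets containing $i$ equals $\{i\}$. An intersection over no sets is taken to be $\{1,\dots,n\}$.

**Assumption 2.** The plant is a network, and each of its maximal argument sets is the argument set of a generic law.

**Theorem 2** (Simplest models contain the separated states). *Let Assumptions 1 and 2 hold.*

*(i) Every network model that reproduces the record has at least $n$ states and at least the complexity of the plant. Call such a model* simplest *if it attains both bounds.*

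*(ii) Let $x_i$ be separated. Then every simplest model has a state $\xi_{\pi(i)}$ and an analytic function $\psi_i$ on an open interval, with nowhere vanishing derivative, such that*

$$x_i(t)=\psi_i\big(\xi_{\pi(i)}(t)\big)\tag{3}$$

*for every common input applied from $(x_0^d,\xi_0)$, as long as both solutions exist. If all states are separated, then $\pi$ is a permutation that maps the maximal argument sets of the plant onto those of the model.*

*(iii) If $x_i$ is not separated, then there is a simplest model for which (3) holds for no index $\pi(i)$ and no function $\psi_i$.*

The proof is given in Appendix B. Relation (3) says that one model state acts as an uncalibrated sensor for $x_i$. A linear system needs no laws, so for $n\ge2$ none of its states is separated. Part (iii) then gives the obstruction described in [2].

**Remark 1.** The scale $\psi_i$ cannot be determined in general. If $i$ belongs to an argument set, an analytic change of the coordinate $x_i$ only adds laws with argument set $\{i\}$, which preserves the complexity.

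However, (3) implies $G_{il}=\psi_i'\,\bar G_{\pi(i)l}$. Hence $\psi_i$ is affine if $\bar G$ is constant and some input acts on $x_i$ with a nonzero constant gain. Only the unit, the sign, and the zero point of $x_i$ then remain unknown.

**Remark 2.** Genericity cannot be omitted. On $x_2>0$, the systems

$$\dot x_1=u,\quad\dot x_2=e^{x_1},\quad y=x_2\qquad\text{and}\qquad\dot\xi_1=u-e^{\xi_1},\quad\dot\xi_2=\xi_2e^{\xi_1},\quad y=\xi_2$$

have the same complexity. They are related by $x_1=\xi_1+\log\xi_2$ and $x_2=\xi_2$, so the separated state $x_1$ is not recovered.

## IV. PRACTICAL RES WITHOUT OFFLINE STATE MEASUREMENTS

From now on, only $N\ge2$ noisy samples of the offline output are available:

$$|\tilde y^d(k)-y^d(k\Delta)|\le\varepsilon,\qquad k=0,\dots,N-1,\qquad\Delta=T/(N-1).$$

Let $\Theta$ be a known class of network models with $n$ states, and let $y_\theta$ be the output of $\theta\in\Theta$ under $u^d$. Offline, we select

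$$\hat\theta\in\Theta\text{ of least complexity such that }|y_{\hat\theta}(k\Delta)-\tilde y^d(k)|\le\varepsilon\text{ for all }k.\tag{4}$$

Online, the input is held constant over a fixed sampling period, the integer $t$ counts the samples, and we measure $\tilde y(t)=h(x(t))+v(t)$. Let $\mathbb X$ be a compact box, $L\ge1$ a horizon, and $L_t=\min\{t,L\}$. Starting from $\hat\xi(0)\in\mathbb X$, we solve at each $t\ge1$

$$\min_{\chi\in\mathbb X}\ J_t(\chi):=p_0\eta^{L_t}|\chi-\hat\xi(t-L_t)|+\sum_{\tau=1}^{L_t}r_0\eta^\tau\big|\tilde y(t-\tau)-h_{\hat\theta}(\xi^\chi(t-\tau))\big|.\tag{5}$$

Here $\xi^\chi$ is the trajectory of $\hat\theta$ that starts from $\chi$ at time $t-L_t$ under the applied inputs. The estimate $\hat\xi(t)$ is $\xi^\chi(t)$ for any minimizer $\chi$. The weights are taken from Assumption 4.

**Assumption 3.** All inputs take values in a compact set $\mathbb U$, and $\Theta$ contains the plant with its initial state $x_0^d$. Every $\theta\in\Theta$ is defined near $\mathbb X$, starts in $\mathbb X$, leaves $\mathbb X$ forward invariant, and is accessible at every point of $\mathbb X$. For each family of argument sets, the corresponding subset of $\Theta$ is compact. Convergence means convergence of the initial states and uniform convergence on $\mathbb X$ of $f,G,h$ and each of their derivatives.

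The class may be infinite-dimensional, see Section V-B. The next assumption is the detectability property e-UOSS of [2], imposed uniformly on $\Theta$.

**Assumption 4.** There are $p_0,r_0\ge1$ and $\eta\in(0,1)$ such that, for every $\theta\in\Theta$, any two sampled trajectories $\xi^1,\xi^2$ of $\theta$ in $\mathbb X$ with the same input satisfy

$$|\xi^1(t)-\xi^2(t)|\le p_0\eta^t|\xi^1(0)-\xi^2(0)|+\sum_{\tau=1}^tr_0\eta^\tau|h_\theta(\xi^1(t-\tau))-h_\theta(\xi^2(t-\tau))|.$$

A *calibration* is a map $\Psi(\xi)=(\psi_1(\xi_{\pi(1)}),\dots,\psi_n(\xi_{\pi(n)}))$ with a permutation $\pi$ and monotone bijections $\psi_i$ of $\mathbb R$.

**Theorem 3** (pRES up to calibration). *Let Assumptions 1–4 hold, let all states be separated, and let $2p_0\eta^L<1$. Then there exist $c_1,c_2,\ell\ge1$, $\lambda\in(0,1)$, and $\gamma\in\mathcal K$ with the following property.*

*For all $\varepsilon\ge0$, all $N\ge2$, all admissible offline data, and every $\hat\theta$ satisfying (4), there is a calibration $\Psi$ such that $\Psi$ and $\Psi^{-1}$ are $\ell$-Lipschitz and $\hat x(t):=\Psi(\hat\xi(t))$ satisfies*

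$$|x(t)-\hat x(t)|\le c_1\lambda^t|x(0)-\hat x(0)|+\sum_{\tau=1}^tc_2\lambda^\tau|v(t-\tau)|+\gamma(\varepsilon+\Delta).\tag{6}$$

*This holds for all $t\ge0$, all $x(0)$ reachable from $x_0^d$, all $\hat\xi(0)\in\mathbb X$, and all online inputs and noise sequences.*

The proof is given in Appendix C. The calibration is fixed once the offline phase is over, and it does not mix different states.

**Remark 3.** Unlike the scheme in [2], this scheme identifies a model, and (4) and (5) are nonconvex in general. The function $\gamma$ depends on the plant, $\Theta$, $u^d$, and the parameters of the online phase. It is obtained by compactness, and we claim no rate for it. The calibration exists but, by Remark 1, cannot in general be computed from the data.

## V. APPLICATION TO FOUR-TANK SYSTEM & RING NETWORK

### A. Four-Tank System

Consider the four-tank system studied in [2], written in terms of volumes and with unknown outflow laws:

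$$\begin{aligned}\dot x_1&=-\varphi_1(x_1)+\varphi_3(x_3)+\kappa_1u_1,&\dot x_3&=-\varphi_3(x_3)+(1-\kappa_2)u_2,\\ \dot x_2&=-\varphi_2(x_2)+\varphi_4(x_4)+\kappa_2u_2,&\dot x_4&=-\varphi_4(x_4)+(1-\kappa_1)u_1.\end{aligned}$$

Here $\kappa_1,\kappa_2\in(0,1)$ and $y=(x_1,x_2)$. Fix $x_0^d$ in the positive orthant. Let each law be a square-root characteristic perturbed as in Lemma 2. The exact square root is not generic and is not covered.

With unit vectors $e_i$, the $r$-fold bracket of $V_1$ with $f$ is

$$-\kappa_1^r\varphi_1^{(r)}e_1+(1-\kappa_1)^r\varphi_4^{(r)}(e_2-e_4).$$

Almost surely, the brackets for $r=1,2$ span $e_1$ and $e_2-e_4$ at $x_0^d$. In the same way, $V_2$ yields $e_2$ and $e_1-e_3$, so the plant is accessible there. It is locally observable wherever $\varphi_3'\varphi_4'\ne0$.

All argument sets are singletons, so all states are separated. Thus, for a persistently exciting input, every simplest model contains the two unmeasured volumes up to scale. If its input matrix is constant, the scales are affine.

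### B. Ring Network

For $n\ge3$ and generic laws, consider

$$\dot x_1=\varphi_1(x_n,x_1)+u,\qquad\dot x_i=\varphi_i(x_{i-1},x_i)\quad(i=2,\dots,n),\qquad y=x_n.$$

Suppose that the derivative of each law with respect to its first argument never vanishes. Then $V_1$ and its first $n-1$ repeated brackets with $f$ form a triangular matrix with nonzero diagonal. The same holds, in reverse order, for the differentials of $h,V_0h,\dots,V_0^{n-1}h$. The plant is therefore accessible and locally observable everywhere.

Each index is the intersection of two neighboring argument sets. By Theorem 2, one scalar record with a persistently exciting input determines $n$, the ring of argument sets, and all $n$ states up to order and scale.

To obtain a class for Theorem 3, take $\mathbb X=[-1,1]^n$, $\mathbb U=[-\frac12,\frac12]$, and $\varphi_i(a,b)=a-2b+g_i(a,b)$. Let $g_i$ and its first partial derivatives be bounded by $\frac14$ on $[-1,1]^2$. Let $g_i$ also be holomorphic, with a fixed bound, on a fixed complex neighborhood of this square. The class is compact by Montel's theorem. The vector field points inward on the boundary of $\mathbb X$, and it is contracting at rate $\frac12$ in the maximum norm. Hence Assumptions 3 and 4 hold for every plant in this class.

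## VI. CONCLUSION

We showed that generic laws fix the coordinates of an accessible and locally observable nonlinear network. The simplest models of one persistently exciting input/output record recover exactly the separated states, each up to its scale. When all states are separated, this yields, for suitable compact model classes, an MHE scheme that is pRES up to calibration without any state measurement.

Three questions remain open. The first is an explicit bound on $\gamma$, in particular near nongeneric laws. The second is an efficient algorithm for (4). The third is the case of discrete-time plants, where a law can be moved across a delay and the conclusion must allow for time shifts.

## APPENDIX

### A. Proof of Theorem 1

**Part I: Properties of the Joint Orbit**

Consider the functions

$$\mu=W_{l_1}\cdots W_{l_r}(h_a-\bar h_a),\qquad r\ge0.\tag{7}$$

Each has the form $\mu(x,\xi)=\omega(x)-\bar\omega(\xi)$, where $\omega$ and $\bar\omega$ are corresponding observables of plant and model.

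Let $z(t)$ be the joint offline trajectory. If $\mu(z(t))=0$ on $[0,T]$, differentiation gives

$$(W_0\mu)(z(t))+\sum_{l=1}^mu_l^d(t)\,(W_l\mu)(z(t))=0$$

almost everywhere. The coefficients are Lipschitz in $t$, so they all vanish by Definition 3. By induction, all functions (7) vanish at $z(0)$.

Their common zero set is invariant under the flow of each $W_l$. Indeed, along an integral curve starting in this set, $\mu$ is analytic in time and has zero Taylor series. Hence

$$\mu=0\quad\text{on }\mathcal M\text{ for all functions (7)}.\tag{8}$$

Each bracket of the $W_l$ is the pair of the corresponding brackets of plant and model. By Lemma 1, the projections $x$ and $\xi$ therefore have constant ranks on $\mathcal M$, equal to the dimensions of the orbits of $x_0^d$ and $\xi_0$. By accessibility, $x:\mathcal M\to\mathbb R^n$ is a submersion.

Its image is open, so we can fix $z^*=(x^*,\xi^*)\in\mathcal M$ with $x^*$ as in Definition 2(b). Write $\rho=\rho_i$ and $\rho^*=\rho(x^*)$. Since $\rho$ is not constant on $\mathcal M$ and the brackets span the tangent spaces, there is an index $l_0$ with $W_{l_0}\rho\not\equiv0$ near $z^*$.

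**Part II: Perturbation by a Derivation**

Let $\delta$ be any real polynomial in $k_i$ variables with $\delta(\rho^*)=0$. A derivation of $\mathbb R$ is an additive map $\mathfrak d:\mathbb R\to\mathbb R$ that satisfies the product rule. In characteristic zero, a derivation that vanishes on a subfield can be prescribed freely on a set that is algebraically independent over that subfield, and it extends to every field extension [23, Ch. VIII, §5].

We can thus choose $\mathfrak d$ such that it vanishes on $\mathbb F_i(x^*)$ and maps each Taylor coefficient of $\varphi_i$ at $\rho^*$ to the corresponding coefficient of $\delta$.

Identify analytic functions with their Taylor series at the base point, and let $\mathfrak d$ act on formal power series coefficientwise. Then $\mathfrak d$ satisfies the product rule and commutes with partial derivatives. For series $A$ and $B$ with $B(0)=0$, it satisfies

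$$\mathfrak d(A\circ B)=(\mathfrak dA)\circ B+(DA\circ B)\,\mathfrak dB.\tag{9}$$

These rules hold because each coefficient of a product, derivative, or composition is an integer polynomial in finitely many coefficients. No convergence is required.

Consider either system, omitting bars for the moment. Let $T_j$ be the Taylor series of $\varphi_j$ at the base value $\rho_j^*$ of its argument. Applying (9) to $w_j=T_j\circ(\rho_j-\rho_j^*)$ gives

$$\mathfrak dw_j=\delta_j(\rho_j)+D\varphi_j(\rho_j)\,\mathfrak d\rho_j,\qquad\delta_j:=\mathfrak dT_j-DT_j\,\mathfrak d\rho_j^*.$$

Here $\delta_j$ is a formal series centered at $\rho_j^*$.

Let $c$ run through the coordinates of the base point and the coefficients of the polynomials in Definition 1. By induction on $j$, every entry $g$ of $(f,G,h)$ satisfies

$$\mathfrak dg=\sum_ja_{gj}\,\delta_j(\rho_j)+\sum_ca_{gc}\,\mathfrak dc.$$

The functions $a_{gj}$ and $a_{gc}$ are analytic and *independent of* $\mathfrak d$. The induction is the ordinary chain rule, so $a_{gj}$ is the sensitivity of $g$ to the $j$th law.

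For the plant, all $c$ and all components of the $\rho_j^*$ belong to $\mathbb F_i(x^*)$. Thus $\mathfrak dc=0$, $\delta_i=\delta$, and $\delta_j=0$ for $j\ne i$. For the model, we regard each $c$ as an additional law with an empty argument and with perturbation $\mathfrak dc$. Then

$$\mathfrak dg=g'\,\delta(\rho),\qquad\mathfrak d\bar g=\sum_j\bar a_{\bar gj}\,\bar\delta_j(\bar\rho_j)\tag{10}$$

for the entries of plant and model, respectively. Only $\delta$ and the formal series $\bar\delta_j$ depend on $\mathfrak d$.

**Part III: A Nontrivial Differential Relation**

Let $\iota(s)$ be an analytic parametrization of $\mathcal M$ near $z^*=\iota(0)$. Let $\mathcal O$ be the ring of convergent power series in $s$, which is an integral domain. We express functions and tangent vector fields on $\mathcal M$ in these coordinates.

An *expression* is a finite formal sum

$$E=\sum_\alpha a_\alpha[\alpha]+\sum_j\sum_\beta b_{j\beta}[j,\beta],\qquad a_\alpha,b_{j\beta}\in\mathcal O,$$

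with multi-indices $\alpha$ and $\beta$. The first sum is its *plant part*, and the terms with index $j$ form its *$j$th part*. Its *value* for $\mathfrak d$ is the formal series obtained by substituting $(\partial^\alpha\delta)(\rho)$ for $[\alpha]$ and $(\partial^\beta\bar\delta_j)(\bar\rho_j)$ for $[j,\beta]$. We call $E$ a *relation* if its value is zero for every $\delta$ and $\mathfrak d$ from Part II.

A vector field $X$ with coefficients in $\mathcal O$ acts on expressions by

$$X(a[\alpha])=(Xa)[\alpha]+a\sum_k(X\rho)_k\,[\alpha+e_k],$$

and in the same way, with $\bar\rho_j$, on the $j$th part. By the chain rule, the value of $XE$ is $X$ applied to the value of $E$. Hence $X$ maps relations to relations.

The *order* of a nonzero plant part $P$ is the largest $|\alpha|$ with $a_\alpha\ne0$. We will use the following fact:

$$\text{If }P\ne0\text{ has order }r\text{ and }X\rho\ne0,\text{ then }XP\text{ has order }r+1.\tag{11}$$

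To see this, encode the terms of highest order as the polynomial $\sum_{|\alpha|=r}a_\alpha Z^\alpha\in\mathcal O[Z]$. The action of $X$ multiplies it by $\sum_k(X\rho)_kZ_k$, and $\mathcal O[Z]$ has no zero divisors.

We now associate with each index sequence in (7) an expression $E_\mu$ that is independent of $\mathfrak d$ and has value $(\mathfrak d\mu)\circ\iota$. For $\mu=h_a-\bar h_a$, it is given by (10). The others follow recursively from (10) and

$$\mathfrak d(W_l\mu)=W_l(\mathfrak d\mu)+D\mu\,\mathfrak dW_l,$$

since $W_l$ is tangent to $\mathcal M$. The plant parts satisfy

$$P_{h_a-\bar h_a}=h_a'\,[0],\qquad P_{W_l\mu}=W_lP_\mu+(D\omega\,V_l')\,[0].\tag{12}$$

Suppose that all $P_\mu$ vanish. Since $x$ is a submersion, (12) gives $h'=0$ and $D\omega\,V_l'=0$ near $x^*$ for all observables $\omega$ and all $l$. By analyticity, these identities hold on $\mathcal D$, and the plant is locally observable on a dense subset of $\mathcal D$. Thus all $V_l'$ vanish, contradicting Definition 2(a).

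Choose $\mu_0$ with $P_{\mu_0}\ne0$, and set $\mu_r=W_{l_0}^r\mu_0$ for $r=0,\dots,n+\bar n$. By (11) and (12), the orders of the $P_{\mu_r}$ are strictly increasing. The $n+\bar n+1$ row vectors $D\mu_r\circ\iota\in\mathcal O^{n+\bar n}$ are linearly dependent. Hence there are $b_r\in\mathcal O$, not all zero, with

$$\sum_rb_r\,(D\mu_r\circ\iota)=0.$$

Applying $\mathfrak d$ to the identity $\mu_r\circ\iota=0$ from (8), and using (9), gives

$$(\mathfrak d\mu_r)\circ\iota+(D\mu_r\circ\iota)\,\mathfrak d(\iota-z^*)=0.$$

Multiplying by $b_r$ and summing removes the second term. Therefore $E=\sum_rb_rE_{\mu_r}$ is a relation. Its plant part is nonzero, because the orders of the $P_{\mu_r}$ are distinct.

**Part IV: Elimination of the Laws of the Model**

Suppose that for every law of the model there is a vector field $X_j$ with coefficients in $\mathcal O$ such that

$$X_j\bar\rho_j=0,\qquad X_j\rho\ne0.\tag{13}$$

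For the additional laws with empty argument, $X_j=W_{l_0}$ satisfies (13).

Let $j$ be the smallest index whose part in $E$ is nonzero, and let $b$ be a nonzero coefficient of that part. Replace $E$ by the relation

$$b\,X_jE-(X_jb)\,E.$$

By (11), its plant part is nonzero. Parts that were zero remain zero. Since $X_j\bar\rho_j=0$, each coefficient $b_{j\beta}$ is replaced by $b\,X_jb_{j\beta}-(X_jb)\,b_{j\beta}$. This vanishes if $b_{j\beta}=0$ or $b_{j\beta}=b$, so the $j$th part has fewer nonzero coefficients than before.

After finitely many steps the $j$th part is zero, and we continue with the next index. We arrive at a relation that consists of a nonzero plant part only:

$$\sum_\alpha a_\alpha(s)\,(\partial^\alpha\delta)(\rho(s))=0$$

for every polynomial $\delta$ with $\delta(\rho^*)=0$. All series in this identity converge on a neighborhood of $s=0$ that does not depend on $\delta$. At any $s$ with $\rho(s)\ne\rho^*$, the finitely many numbers $(\partial^\alpha\delta)(\rho(s))$ can be prescribed freely. Such $s$ are dense, so all $a_\alpha$ vanish. This is a contradiction.

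Hence (13) has no solution for some original law $j$ of the model. By clearing denominators, it has none over the fraction field of $\mathcal O$ either. Over that field, the Jacobians of $\bar\rho_j$ and of $(\bar\rho_j,\rho)$ therefore have the same rank.

Since $\mathcal M$ is connected and analytic, this common rank is the maximal rank of both maps on $\mathcal M$, and both attain it on an open dense set. There (2) holds, and the constant rank theorem shows that $\rho$ is locally an analytic function of $\bar\rho_j$. ∎

### B. Proof of Theorem 2

**Part I: Lower Bounds**

On $\mathcal M$, write $A_S=\operatorname{span}\{dx_l:l\in S\}$ and $\bar A_{\bar S}=\operatorname{span}\{d\xi_l:l\in\bar S\}$. The differentials $dx_1,\dots,dx_n$ are independent everywhere. By (8) and local observability, they belong to the span of $d\xi_1,\dots,d\xi_{\bar n}$ on an open dense set. Thus $\bar n\ge n$.

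By Theorem 1, we can assign to each maximal set $S$ of the plant a maximal set $\sigma(S)$ of the model such that $A_S\subseteq\bar A_{\sigma(S)}$ on a common open dense set. In particular, $|\sigma(S)|\ge|S|$.

Suppose that the complexity $\bar\nu$ of the model is at most $\nu$. We show by descending induction on $k$ that $\sigma$ is a bijection between the maximal sets of size $k$ of plant and model, and that $A_S=\bar A_{\sigma(S)}$ for these sets. This is trivial for $k>\bar n$.

Assume the claim for all sizes above $k$. The complexities then agree at those sizes, so $\bar\nu_k\le\nu_k$. Let $S$ be maximal of size $k$. If $|\sigma(S)|>k$, then $\bar A_{\sigma(S)}=A_{S'}$ for a larger argument set $S'$ of the plant. This implies $S\subsetneq S'$, contradicting maximality.

Hence $|\sigma(S)|=k$, and $A_S=\bar A_{\sigma(S)}$ by comparing dimensions. Distinct sets $S$ have distinct spaces $A_S$, so $\sigma$ is injective on the sets of size $k$. It is bijective because $\bar\nu_k\le\nu_k$. This completes the induction and gives $\bar\nu=\nu$, which proves (i).

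**Part II: Separated States**

Let the model be simplest. The differentials of $x$ and $\xi$ together span the cotangent spaces of $\mathcal M$. Since $\bar n=n$, Part I gives $\dim\mathcal M=n$, and $\xi$ has rank $n$ on a dense set. Both projections have constant rank by Appendix A, so both are local diffeomorphisms at every point.

If $x_i$ is separated, then on an open dense set

$$\operatorname{span}dx_i=\bigcap_{S\ni i}A_S=\bigcap_{S\ni i}\bar A_{\sigma(S)}=\operatorname{span}\Big\{d\xi_l:l\in\bigcap_{S\ni i}\sigma(S)\Big\}.$$

The last intersection therefore consists of a single index $\pi(i)$. By continuity, $dx_i\wedge d\xi_{\pi(i)}=0$ on all of $\mathcal M$. Near each $z\in\mathcal M$ we thus have $x_i=\psi_z(\xi_{\pi(i)})$, where $\psi_z$ is analytic with nonzero derivative on an interval $I_z$.

Extend one such germ analytically to a function $\psi_i$ on a maximal open interval $I$. Consider the set of $z$ for which $\xi_{\pi(i)}(z)\in I$ and the germs of $\psi_z$ and $\psi_i$ agree. This set is nonempty and open.

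If $z$ is a limit point of it, then $\psi_z$ and $\psi_i$ agree on an open part of the interval $I_z\cap I$, and hence on all of it. Maximality gives $I_z\subseteq I$, so the set is also closed. Since $\mathcal M$ is connected, $x_i=\psi_i(\xi_{\pi(i)})$ on $\mathcal M$. Restricting $\psi_i$ to the open interval $\xi_{\pi(i)}(\mathcal M)$ and using Lemma 1 yields (3).

The map $\pi$ is injective because the $dx_i$ are independent. If all states are separated, then $A_S=\bar A_{\sigma(S)}$ gives $\sigma(S)=\pi(S)$. This proves (ii).

**Part III: States That Are Not Separated**

Choose $l\ne i$ that belongs to every maximal set containing $i$. Transform the plant by $\xi_i=x_i+x_l$ and $\xi_k=x_k$ for $k\ne i$. Polynomials remain polynomials. A law with argument set $S\ni i$ becomes a law with argument set $S\cup\{l\}$, which lies in every maximal set containing $S$. The maximal sets are thus unchanged, and the transformed system is a simplest model.

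By accessibility, the set reachable from $x_0^d$ has nonempty interior [24]. On an open set, $x_i=\xi_i-\xi_l$ is not a function of a single coordinate of $\xi$. This proves (iii). ∎

### C. Proof of Theorem 3

**Part I: Distance to an Exact Model**

Let $\Theta'$ be the set of models in $\Theta$ whose complexity is at most that of the plant. It is a finite union of compact sets. The plant satisfies the constraints in (4), so $\hat\theta$ exists and lies in $\Theta'$.

Let $\mathcal E\subseteq\Theta'$ be the set of models that reproduce the noise-free record. All of them are simplest by Theorem 2(i). Define

$$\operatorname{dist}(\theta,\theta')=\max_{\mathbb X}\big(|f_\theta-f_{\theta'}|+|G_\theta-G_{\theta'}|+|h_\theta-h_{\theta'}|\big).$$

By Gronwall's inequality, $\theta\mapsto y_\theta$ is continuous in the supremum norm on $[0,T]$, so $\mathcal E$ is compact. The function

$$\gamma_0(r)=\sup\{\operatorname{dist}(\theta,\mathcal E):\theta\in\Theta',\ \|y_\theta-y^d\|_\infty\le r\}$$

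is bounded and nondecreasing. It tends to zero as $r\to0$, since every sequence in $\Theta'$ with vanishing output error has a subsequence converging to a point of $\mathcal E$. It is therefore bounded above by some $\gamma_1\in\mathcal K$.

The outputs $y_\theta$ have a common Lipschitz constant $K$ in time, so (4) implies $\|y_{\hat\theta}-y^d\|_\infty\le2\varepsilon+K\Delta$. Hence there is $\theta^*\in\mathcal E$ with

$$d^*:=\operatorname{dist}(\hat\theta,\theta^*)\le\gamma_1(2\varepsilon+K\Delta).\tag{14}$$

**Part II: The Calibration**

Apply Theorem 2(ii) to $\theta^*$. For an iterated bracket $Y$, which may be a single vector field, let $Y^\theta$ denote its evaluation for the model $\theta$. By accessibility and compactness of $\Theta\times\mathbb X$, there are finitely many brackets and constants $0<\underline b\le\overline b$ such that

$$\underline b\le\max_Y|Y_j^\theta(\xi)|\le\overline b\qquad\text{for all }\theta\in\Theta,\ \xi\in\mathbb X,\ j=1,\dots,n.$$

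Pairs of corresponding brackets are tangent to $\mathcal M$. Thus $Y_i(x)=\psi_i'(\xi_{\pi(i)})\,Y^{\theta^*}_{\pi(i)}(\xi)$ on $\mathcal M$, where the left side refers to the plant. With $\ell=\overline b/\underline b$, we obtain $1/\ell\le|\psi_i'|\le\ell$ at all pairs reachable from $(x_0^d,\xi_0)$ under inputs in $\mathbb U$.

These pairs form a connected set, so their coordinates $\xi_{\pi(i)}$ fill an interval. Restrict $\psi_i$ to this interval and extend it continuously and monotonically to $\mathbb R$ with slope $\pm1$. This defines a calibration $\Psi$ with the stated Lipschitz bounds.

Drive $\theta^*$ first by the input that steers the plant from $x_0^d$ to $x(0)$, and then by the online input. By (3) and (8), its state $\xi(t)\in\mathbb X$ satisfies

$$x(t)=\Psi(\xi(t)),\qquad\tilde y(t)=h_{\theta^*}(\xi(t))+v(t).\tag{15}$$

**Part III: Contraction**

Let $e(t)=|\xi(t)-\hat\xi(t)|$, and consider the candidate $\chi=\xi(t-L_t)$ in (5). By Gronwall's inequality, there is a constant $C$, uniform over $\Theta$, such that the states and outputs of $\hat\theta$ and $\theta^*$ started from $\chi$ differ by at most $Cd^*$ over $L$ steps. Hence

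$$J_t(\chi)\le p_0\eta^{L_t}e(t-L_t)+\sum_{\tau=1}^{L_t}r_0\eta^\tau\big(|v(t-\tau)|+Cd^*\big).$$

Let $\chi^*$ be the chosen minimizer. Assumption 4 for $\hat\theta$ and the triangle inequality give

$$|\hat\xi(t)-\xi^\chi(t)|\le J_t(\chi^*)+J_t(\chi)\le2J_t(\chi).$$

With $C'=C\big(1+2r_0/(1-\eta)\big)$, it follows that

$$e(t)\le2p_0\eta^{L_t}e(t-L_t)+2r_0\sum_{\tau=1}^{L_t}\eta^\tau|v(t-\tau)|+C'd^*.\tag{16}$$

Set $\lambda=(2p_0)^{1/L}\eta\in(\eta,1)$. Then

$$e(t)\le2p_0\lambda^te(0)+2r_0\sum_{\tau=1}^t\lambda^\tau|v(t-\tau)|+\frac{C'd^*}{1-\lambda^L}.$$

This is trivial for $t=0$ and follows directly from (16) for $1\le t\le L$. For $t>L$, it follows from (16) by induction, since $2p_0\eta^L=\lambda^L$.

Finally, (15) gives $|x(t)-\hat x(t)|\le\ell e(t)$ and $e(0)\le\ell|x(0)-\hat x(0)|$. Together with (14), this proves (6) with

$$c_1=2p_0\ell^2,\qquad c_2=2r_0\ell,\qquad\gamma(r)=\frac{\ell C'}{1-\lambda^L}\,\gamma_1\big((2+K)r\big).\qquad∎$$
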